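\documentclass[11pt]{report}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{problem}{Problem}
\newtheorem{result}{Result}

\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ket}[1]{|#1\rangle}
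\newcommand{\bra}[1]{\langle #1|}

\title{Ansatz-Free Lindbladian Learning\\ at the Limit Set by the Jump Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstructing the Lindbladian of a quantum device without a structural ansatz is a basic step in characterizing its noise. Sinha showed that an $M$-sparse $n$-qubit Lindbladian whose Chi matrix has entries bounded by one can be learned to entrywise accuracy $\epsilon$ in evolution time $\tO(M^4/\epsilon^4)$, and the best later result gives $\tO(M/\epsilon^2)$. Using ancillas and fast control, we reduce this to $\tO(1/\epsilon^2+M/\epsilon)$, with polynomial gate count and classical postprocessing. More generally, the coefficient of $1/\epsilon^2$ is the total jump rate $\Gamma$, which can be far smaller than the norm of the generator. We prove that every protocol needs time $\Omega(\Gamma/\epsilon^2+\sqrt M/\epsilon)$, so our algorithm is optimal up to logarithms when $\epsilon\le\Gamma/M$. Outside that regime, we match the lower bound efficiently if the support is known, and up to a factor $\tO(n^2)$, with an inefficient measurement, if it is not.
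\end{abstract}

\tableofcontents

\chapter{Introduction}

Error correction and calibration both depend on an accurate model of how a device evolves. When the noise is Markovian, that model is a Lindbladian. The terms that matter most are often ones that nobody anticipated, so it is desirable to learn the Lindbladian without fixing its Pauli support in advance. The usual measure of cost is the total time for which the unknown dynamics must run.

For closed systems, quantum control makes this cost Heisenberg-limited, that is, proportional to $1/\epsilon$ at accuracy $\epsilon$ \cite{huang,dutkiewicz,bakshi}. The same scaling is available without an ansatz \cite{zhao,hu}, and a Hamiltonian with $M$ unknown Pauli terms can be learned in time $\tO(M/\epsilon)$ \cite{sinhatong,abbas}. A common strategy is to subtract the current estimate from the Hamiltonian, so that the remainder can be probed for longer. Dissipation cannot be subtracted, and it forces a cost proportional to $1/\epsilon^2$ \cite{arad,romanov}.

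Local Lindbladians are now well studied \cite{arad,lewis,mobus}. The ansatz-free problem was introduced by Ivashkov et al.\ \cite{ivashkov}. Our starting point is the theorem of Sinha \cite[Section 3.3]{sinha}, which learns an $M$-sparse Lindbladian with $|\chi_{ab}|\le1$ in time $\tO(M^4/\epsilon^4)$ with polynomial classical postprocessing. Romanov et al.\ \cite{romanov} used ancillas and error correction to obtain $\tO(M'/\epsilon^2+M'^2/\epsilon)$, where $M'$ bounds the number of Hamiltonian labels plus the square of the number of dissipator labels. Zhou and Gong \cite{zhougong} gave a protocol that uses only product Pauli probes. The best bound known to us is $\tO(\Lambda/\epsilon^2)$, due to Chen and Yu \cite{chenyu}, where $\Lambda\ge\|\cL^\dag\|_{\infty\to\infty}$. It needs no ancillas, control or sparsity, and it is optimal as a function of $\Lambda$ and $\epsilon$ alone. On Sinha's class it gives $\tO(M/\epsilon^2)$.

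All of these bounds multiply $1/\epsilon^2$ by at least $M$ in the worst case. Cancelling the Hamiltonian does not remove this factor, because the dissipator alone can have norm $M$ (Remark \ref{rem:spike}). This leads to two questions. Can an efficient algorithm remove the sparsity from the leading term? And what is the least evolution time that any protocol needs?

We show that the coefficient of $1/\epsilon^2$ is a bound $\Gamma$ on the total jump rate $|\chi_{00}|$. This rate never exceeds $\Lambda$, and $\Gamma=1$ on Sinha's class. Table \ref{tab:compare} summarizes the results. On the class of Romanov et al., our efficient algorithm takes time $\tO(\sqrt{M'}/\epsilon^2+M'/\epsilon)$, which improves the sparsity dependence of both of their terms quadratically.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
 & Evolution time & Interleaved control & Efficient\\ \hline
Sinha \cite{sinha} & $\tO(M^4/\epsilon^4)$ & N & Y\\
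Chen and Yu \cite{chenyu} & $\tO(M/\epsilon^2)$ & N & Y\\ \hline
Theorem \ref{thm:main} & $\tO(1/\epsilon^2+M/\epsilon)$ & Y & Y\\
Theorem \ref{thm:main}, known support & $\tO(1/\epsilon^2+\sqrt M/\epsilon)$ & Y & Y\\
Theorem \ref{thm:shadow} & $\tO\big(n^2(1/\epsilon^2+\sqrt M/\epsilon)\big)$ & Y & N\\
Theorem \ref{thm:lower} & $\Omega(1/\epsilon^2+\sqrt M/\epsilon)$ & any & any\\ \hline
\end{tabular}
\caption{Worst-case evolution time for $M$-sparse Lindbladians with all $|\chi_{ab}|\le1$. For a general jump rate, replace $1/\epsilon^2$ by $\Gamma/\epsilon^2$ in the last four rows.}
\label{tab:compare}
\end{table}

The improvement has a price in hardware. We use polynomially many ancillas and interleave gates with evolutions of inverse-polynomial length. We never use time reversal or controlled access to the evolution.

Chapter 2 fixes the model. Chapter 3 presents the efficient algorithm, and Chapter 4 treats optimality. Chapter 5 lists what remains open. The longer proofs are in the appendices.

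\section{Notation and Conventions}

\subsection{Pauli Group}

We index the Hermitian $n$-qubit Paulis $P_a$ by \emph{labels} $a\in\mathbb F_2^{2n}$, so that $P_0=I$ and $P_aP_b$ equals $P_{a+b}$ up to a phase. For sets of labels, $\cY+\cD=\{a+b:a\in\cY,\ b\in\cD\}$.

\subsection{Norms}

We write $\tau(X)=2^{-n}\Tr X$ and $\|X\|_2^2=\tau(X^\dag X)=\sum_a|\tau(P_aX)|^2$. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_\diamond$ is the diamond norm. The notation $\tO$ hides factors polylogarithmic in $M$, $1/\epsilon$ and the inverse failure probability.

\subsection{Bell States}

A \emph{Bell register} consists of $n$ qubits and $n$ reference qubits. Its Bell basis is $\ket a=(P_a\otimes I)\ket{\Phi^+}^{\otimes n}$. An $n$-qubit operator $X$ acts on the first half, with matrix elements $X_{ab}=\bra aX\ket b=\tau(P_aXP_b)$. We will repeatedly use
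\begin{equation}\label{eq:bell}
X_{aa}=\tau(X),\qquad |X_{ab}|=|\tau(P_{a+b}X)|,\qquad \|X\ket a\|=\|X^\dag\ket a\|=\|X\|_2 .
\end{equation}

\chapter{Open Systems and Lindbladians}

This chapter describes the generators to be learned and the experiments that we allow.

\section{Lindbladians}

Every Lindbladian can be written with a traceless Hamiltonian $H=\sum_{a\ne0}h_aP_a$ and traceless jump operators $L_j$ as
$$\cL[\rho]=G\rho+\rho G^\dag+\sum_jL_j\rho L_j^\dag,\qquad G=-iH-\tfrac12K,\qquad K=\sum_jL_j^\dag L_j .$$
Its Chi matrix is the Hermitian matrix defined by $\cL[\rho]=\sum_{a,b}\chi_{ab}P_a\rho P_b$. For $a,b\neq0$, we name its entries
$$\gamma_{ab}=\chi_{ab}=\sum_j\tau(P_aL_j)\overline{\tau(P_bL_j)},\qquad g_a=\chi_{a0}=\tau(P_aG),\qquad \Gamma_0=-\chi_{00}.$$
We call $\gamma\succeq0$ the \emph{dissipator block}, $g$ the \emph{first column}, and $\Gamma_0$ the \emph{total jump rate}. They satisfy
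$$h_a=-\im g_a,\qquad \Gamma_0=\sum_{a\ne0}\gamma_{aa}=\sum_j\|L_j\|_2^2=\tau(K).$$
As in \cite{sinha}, the support $\cS$ is the set of labels of the nonzero rows of $\chi$, and $\cL$ is $M$-sparse if $|\cS|\le M$. The support contains $0$ unless $\cL=0$, and we include $0$ in that case too.

\begin{definition}
For $M\ge2$ and $0\le\Gamma\le M$, the class $\mathfrak L(M,\Gamma)$ consists of the $M$-sparse Lindbladians with $|h_a|\le1$, $|\gamma_{ab}|\le1$ and $\Gamma_0\le\Gamma$.
\end{definition}

The normalization of \cite{sinha}, namely $|\chi_{ab}|\le1$ for all $a$ and $b$, gives a subclass of $\mathfrak L(M,1)$. At the other extreme, $\Gamma=M$ places no restriction on the jump rate. Since $|\tau(P_aK)|\le\Gamma_0$, every member of $\mathfrak L(M,\Gamma)$ satisfies
$$|g_a|\le1+\Gamma/2\le M,\qquad \|K\|\le M\Gamma,\qquad \|\cL\|_\diamond\le2\|H\|+2\|K\|\le2M(1+\Gamma).$$

\begin{remark}\label{rem:spike}
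We always have $\Gamma_0=-4^{-n}\sum_a\tau(P_a\cL^\dag[P_a])\le\|\cL^\dag\|_{\infty\to\infty}$, and the gap can be large even when $H=0$. Take $M=2^n$, let $\Pi$ project the first $n-1$ qubits onto the all-zero string, and use the single jump operator $\sqrt{M/2}\,\Pi\otimes Z$. This Lindbladian is $M$-sparse, with $\Gamma_0=1$ and all $|\chi_{ab}|\le1$. However, $\cL^\dag[I\otimes X]=-M\,\Pi\otimes X$ has norm $M$.
\end{remark}

\section{Controlled Evolution}

A \emph{protocol} makes a bounded number of queries $e^{t\cL}$ to the system, with adaptively chosen durations $t\ge0$. Between queries it may apply any operation to the system and its ancillas. Its \emph{evolution time} $T$ is the largest possible sum of the durations. A protocol with accuracy $\epsilon$ and failure probability $\delta$ is \emph{efficient} if its numbers of queries, ancillas and gates, and its classical running time, are all $\mathrm{poly}(n,M,1/\epsilon,1/\delta)$.

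Our protocols use short queries of length $\Delta$, which we call \emph{pulses}. The following standard fact is a consequence of Taylor's theorem and a telescoping sum.

\begin{fact}\label{fact:fast}
Suppose that $\mathcal E$ and all $e^{t\mathcal G}$ with $t\ge0$ are contractions of a normed space, that $\|\mathcal E-\mathcal I-\Delta\mathcal G\|\le C\Delta^2$, and that $\|\mathcal G\|^2\le C$. Then $\|\mathcal E^r-e^{r\Delta\mathcal G}\|\le2Cr\Delta^2$.
\end{fact}

In our applications $C$ is polynomially bounded. Analyzing an experiment to first order in $\Delta$ therefore changes its outcome distribution by $\cO(CT\Delta)$ in total variation. An inverse-polynomial $\Delta$ makes this at most $\delta/5$ and leaves $T$ unchanged. We always choose $\Delta$ in this way, and so that it divides the duration of the experiment.

\chapter{Efficient Lindbladian Learning}

We now turn to the learning problem of \cite{sinha}, with the jump rate kept as a parameter.

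\begin{problem}
Given $M$, $\Gamma$, an accuracy $\epsilon\in(0,1)$ and queries to an unknown $\cL\in\mathfrak L(M,\Gamma)$, list the nonzero entries of a matrix $\hat\chi$ such that $|\hat\chi_{ab}-\chi_{ab}|\le\epsilon$ for all $a,b$.
\end{problem}

\begin{result}[Ansatz-Free Learning]
An efficient protocol solves this problem in evolution time $\tO(\Gamma/\epsilon^2+M/\epsilon)$.
\end{result}

\begin{result}[Learning with Known Support]
If the support is known, an efficient protocol solves it in evolution time $\tO(\Gamma/\epsilon^2+\sqrt M/\epsilon)$.
\end{result}

The dissipator block can be read off from individual jumps, so the difficulty lies in the first column. We learn it by repeatedly halving the error, as is common in Hamiltonian learning \cite{dutkiewicz,bakshi,zhao,hu}.

Call a vector $\hat g$ \emph{$\eta$-accurate} if it is supported on $\cS\setminus\{0\}$ and $|\hat g_a-g_a|\le\eta$ for all $a\ne0$. Throughout, $\epsilon\le\eta\le M$. Given such a vector, we set
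$$\hat H=-\sum_{a\ne0}(\im\hat g_a)P_a,\qquad \hat K=-2\sum_{a\ne0}(\re\hat g_a)P_a,\qquad \mu=\sqrt M\,\eta .$$
Sparsity then gives
\begin{equation}\label{eq:residual}
\|g-\hat g\|\le\mu,\qquad \|H-\hat H\|_2\le\mu,\qquad \|K-\Gamma_0I-\hat K\|_2\le2\mu .
\end{equation}

\section{Learning the Support}

We begin with short-time Bell sampling, as in \cite{sinha,romanov}. A \emph{jump sample of duration $t$} repeats the following $t/\Delta$ times: prepare $\ket0$, apply one pulse, and measure in the Bell basis. It returns the set of outcomes together with $0$.

\begin{lemma}\label{lem:jump}
To first order in $\Delta$, a jump sample of duration $t$ is a subset of $\cS$. It misses a given set $\mathcal F$ of nonzero labels with probability at most $\exp(-t\sum_{b\in\mathcal F}\gamma_{bb})$.
\end{lemma}

\begin{proof}
We have $\cL[\ket0\bra0]=\sum_{a,b}\chi_{ab}\ket a\bra b$. After one pulse and a measurement of whether the label is $0$, the state is, to first order,
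\begin{equation}\label{eq:jumpstate}
(1-\Delta\Gamma_0)\ket0\bra0+\Delta\sum_{a,b\ne0}\gamma_{ab}\ket a\bra b .
\end{equation}
Each repetition thus gives $b\ne0$ with probability $\Delta\gamma_{bb}$, independently of the others.
\end{proof}

A Hamiltonian label $a$ is harder to see, because its amplitude must build up coherently. We would like to wait for a time $t\sim1/(\Gamma+M\eta)$ and collect an amplitude of about $\eta t$. However, $\|K\|t$ can be much larger than one, and the dissipator may drain this amplitude as quickly as it forms.

The key observation is that such a drain is itself visible. By the Cauchy--Schwarz inequality, the dissipator can remove amplitude from $\ket a$ at speed $\eta$ only by causing jumps, at a rate of about $\eta^2/\Gamma$ or more, into labels that differ from $a$ by a dissipator label. We therefore see either $a$ or one of these neighbors, provided that we stop the evolution before further jumps scramble the label.

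To stop in time, we use two Bell registers, of which only the first contains the system. Let $\cZ\ni0$ be the set of labels found so far, and define the isometry
\begin{equation}\label{eq:code}
J\ket0=\ket{0,0},\qquad J\ket a=\frac{\ket{a,0}+\ket{0,a}}{\sqrt2}\quad(a\notin\cZ).
\end{equation}
After every pulse we test whether the state is still in the range of $J$. A jump acts on the first register only, so it tends to break the symmetry and fail the test. Romanov et al.\ \cite{romanov} also combine frequent code measurements with shifts of the sampled labels by known jump labels. Their stabilizer codes correct the jumps and retain a small fraction of the unknown terms at a time, whereas (\ref{eq:code}) only detects jumps and retains every unknown term.

\begin{algorithm}[H]
\caption{Support Learning}\label{alg:support}
\begin{algorithmic}[1]
\REQUIRE An $\eta$-accurate $\hat g$, failure probability $\delta$
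\STATE Set $t\leftarrow\frac1{100(\Gamma+M\eta)}$, $\nu\leftarrow\eta^2t$, $\ell\leftarrow\ln(5M/\delta)$, $N\leftarrow\lceil64\ell/(\eta t)^2\rceil$
\STATE Draw independent jump samples $\cD,\cD'$, each of duration $\ell/\nu$
\STATE Set $\cZ\leftarrow\cD\cup\cD'\cup\operatorname{supp}\hat g$ and $\cY\leftarrow\cZ$
\FOR{each of $N$ runs}
\STATE Prepare $\ket{0,0}$
\STATE Repeat $t/\Delta$ times, stopping early if the test fails: apply a pulse and then $e^{i\Delta\hat H}$ to the system, and test the projector $JJ^\dag$
\STATE Measure both registers in the Bell basis and add both labels to $\cY$
\ENDFOR
\RETURN $\cB=(\cY+\cD)\setminus\{0\}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Complexity of Support Learning]\label{prop:support}
Algorithm \ref{alg:support} is efficient and has evolution time $\cO\big((\Gamma/\eta^2+M/\eta)\log(M/\delta)\big)$. With probability at least $1-\delta$, its output contains every $a\ne0$ with $|g_a|\ge\eta/2$ and has size $\cO(M^2\log(M/\delta))$.
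\end{proposition}

The proof is in Appendix \ref{app:support}.

\section{Learning Coefficients}

\subsection{Learning the Dissipator Block}

By (\ref{eq:jumpstate}), each jump leaves a copy of the state $\gamma/\Gamma_0$. A randomized measurement in the spirit of classical shadows \cite{hkp} estimates all of its relevant entries at once.

\begin{proposition}[Complexity of Dissipator Learning]\label{prop:block}
An efficient protocol estimates $\Gamma_0$ and all $\gamma_{ab}$ to accuracy $\epsilon$, with probability at least $1-\delta$, in evolution time $\cO(\Gamma\log(M/\delta)/\epsilon^2)$.
\end{proposition}

\subsection{Learning the First Column}

It remains to estimate $g_a$ for all $a$ in a list $\cB$ of at most $m$ nonzero labels. We give each label a \emph{pointer} qubit, with basis states $x_a=\pm1$, and let the evolution write the coefficients into the phases of the pointers. This use of phase kickback follows Jordan's gradient algorithm \cite{jordan} and its application to expectation values \cite{huggins}. The new point is that it survives unknown dissipation of large norm.

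Fix $\omega\in\{1,i\}$ and an amplitude $0<\theta\le1/(2\sqrt m)$. For $x\in\{\pm1\}^{\cB}$, define the probe
$$\ket{\psi_x}=c\ket0+\omega\theta\sum_{a\in\cB}x_a\ket a,\qquad c=\sqrt{1-|\cB|\theta^2}\ge\sqrt3/2 .$$
A flag qubit supplies a further state $\ket\bot$, orthogonal to all Bell states. The reflection
$$U_x=I-(\ket\bot-\ket{\psi_x})(\bra\bot-\bra{\psi_x})$$
exchanges $\ket\bot$ and $\ket{\psi_x}$. We prepare the probe conditionally on the pointers, apply a pulse, undo the preparation, and discard the probe.

Pointer $a$ then rotates at rate $4\theta c\im(\bar\omega g_a)$. A jump reveals little about any one sign $x_a$, so on average the pointer dephases only at rate $\cO(\theta^2\Gamma)$. The pointers also interact, through the matrix $\theta^2\im G_{ab}$. The part of this interaction that comes from $H$ is symmetric and can be cancelled by a unitary. The part that comes from $K$ is antisymmetric, and no diagonal unitary cancels it. We cancel it by deliberately adding correlated dephasing to the pointers, with a rate matrix close to the complex conjugate of $(K_{ab})$. The next lemma finds such a matrix with a small diagonal, so that the added noise is harmless.

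\begin{lemma}\label{lem:sdp}
Given an $\eta$-accurate $\hat g$, one can compute in polynomial time a matrix $Q\succeq0$, indexed by $\cB$, such that for all $a\in\cB$,
$$Q_{aa}\le\Gamma+2\mu,\qquad \sum_{b\in\cB\setminus\{a\}}|Q_{ab}-\overline{K_{ab}}|^2\le25\mu^2 .$$
\end{lemma}

\begin{proof}
Consider the convex set of Hermitian $Q\succeq0$ with $Q_{aa}\le\Gamma+2\mu$ and $\sum_{b\ne a}|Q_{ab}-\overline{\hat K_{ab}}|^2\le9\mu^2$ for all $a$. By (\ref{eq:bell}) and (\ref{eq:residual}), the off-diagonal part of each row of $K-\hat K$ has norm at most $2\mu$. Hence every point of the set has the required properties. For the same reason, the set contains the Frobenius ball of radius $\mu$ about $(\overline{K_{ab}})_{a,b\in\cB}+\mu I$. It lies in the ball of radius $m(\Gamma+2\mu)$ about the origin, so the ellipsoid method \cite{gls} finds a point of it in polynomial time.
\end{proof}

Write $x^T\hat Hx=\sum_{a,b\in\cB}x_a\hat H_{ab}x_b$, which is real. For small $\Delta$, define the unit vector
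$$\ket{\varphi_x}=\sqrt{1-\Delta\theta^2x^TQx}\,\ket\bot+\theta\sqrt\Delta\sum_{a\in\cB}(Q^{1/2}x)_a\ket a .$$

\begin{algorithm}[H]
\caption{First-Column Coefficient Learning}\label{alg:pointer}
\begin{algorithmic}[1]
\REQUIRE An $\eta$-accurate $\hat g$, a list $\cB$ with $|\cB|\le m$, failure probability $\delta$
\STATE Set $\theta\leftarrow\min\big\{\frac1{2\sqrt m},\frac{\eta}{2000(\Gamma+\mu)}\big\}$ and $t\leftarrow\frac1{4\theta\eta}$, and compute $Q$
\FOR{$\omega\in\{1,i\}$}
\FOR{each of $\cO(\log(2m/\delta))$ runs}
\STATE Prepare the pointers in the uniform superposition of all $x$
\FOR{each of $t/\Delta$ steps}
\STATE Prepare $\ket\bot$, apply $U_x$, a pulse, and $U_x$ again, and discard the probe\label{line:probe}
\STATE Multiply $\ket x$ by $\exp(i\Delta\theta^2x^T\hat Hx)$\label{line:phase}
\STATE Prepare $\ket{\varphi_x}$ in a fresh register and discard it\label{line:noise}
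\ENDFOR
\STATE Measure all pointers in the $X$ basis (odd runs) or the $Y$ basis (even runs)
\ENDFOR
\STATE For each $a\in\cB$, let $\tilde z_a$ be the empirical value of $\langle X_a\rangle-i\langle Y_a\rangle$
\STATE With $\hat p_a=\im(\bar\omega\hat g_a)$, set $p_a^{(\omega)}\leftarrow\hat p_a+(\eta/c)\arg(\tilde z_ae^{-ic\hat p_a/\eta})$
\ENDFOR
\RETURN $\tilde g_a=-p_a^{(i)}+ip_a^{(1)}$ for $a\in\cB$
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Complexity of First-Column Learning]\label{prop:pointer}
Algorithm \ref{alg:pointer} is efficient for polynomially bounded $m$, and has evolution time
$$\cO\left(\left(\frac\Gamma{\eta^2}+\frac{\sqrt M+\sqrt m}\eta\right)\log\frac{2m}\delta\right).$$
With probability at least $1-\delta$, it returns $\tilde g$ with $|\tilde g_a-g_a|\le\eta/8$ for all $a\in\cB$.
\end{proposition}

Because the cost grows only as $\sqrt m$, we can afford the list of size $\tO(M^2)$ produced by Algorithm \ref{alg:support}. Both propositions of this section are proved in Appendix \ref{app:coeff}.

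\section{Full Learning Algorithm}

We now assemble the three subroutines.

\begin{algorithm}[H]
\caption{Sparse Lindbladian Learning}\label{alg:full}
\begin{algorithmic}[1]
\REQUIRE Queries to $\cL\in\mathfrak L(M,\Gamma)$, accuracy $\epsilon$
\STATE Obtain $\hat\Gamma_0$ and $\hat\gamma$ from Proposition \ref{prop:block} with $\delta=1/100$
\STATE Set $\hat g\leftarrow0$ and $k^*\leftarrow\lceil\log_2(M/\epsilon)\rceil$
\FOR{$k=0,\dots,k^*-1$}
\STATE Set $\eta\leftarrow2^{-k}M$ and $\delta\leftarrow2^{k-k^*}/100$
\STATE Obtain $\cB$ from Algorithm \ref{alg:support}\label{line:list}
\STATE Obtain $\tilde g$ from Algorithm \ref{alg:pointer}, with $m$ the size bound of Proposition \ref{prop:support}\label{line:estimate}
\STATE Set $\hat g_a\leftarrow\tilde g_a$ if $a\in\cB$ and $|\tilde g_a|>\eta/4$, and $\hat g_a\leftarrow0$ otherwise
\ENDFOR
\RETURN $\hat\chi_{00}=-\hat\Gamma_0$, $\hat\chi_{a0}=\overline{\hat\chi_{0a}}=\hat g_a$ and $\hat\chi_{ab}=\hat\gamma_{ab}$ for $a,b\ne0$
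\end{algorithmic}
\end{algorithm}

The algorithm aborts if a set exceeds its promised size or if no matrix $Q$ is found in the allotted time. Its resource bounds therefore hold on every branch.

\begin{theorem}\label{thm:main}
For every $\cL\in\mathfrak L(M,\Gamma)$ and $\epsilon\in(0,1)$, Algorithm \ref{alg:full} is efficient and, with probability at least $0.9$, returns $\hat\chi$ with $|\hat\chi_{ab}-\chi_{ab}|\le\epsilon$ for all $a,b$. Its evolution time is
$$T=\cO\left(\frac{\Gamma\log M}{\epsilon^2}+\frac{M\log^{3/2}M}{\epsilon}\right).$$
If a set of at most $M$ labels containing $\cS$ is given, the same guarantee holds with
$$T=\cO\left(\left(\frac{\Gamma}{\epsilon^2}+\frac{\sqrt M}{\epsilon}\right)\log M\right).$$
\end{theorem}

\begin{proof}
The zero vector is $M$-accurate. Suppose that a round starts with an $\eta$-accurate vector and that both subroutines succeed. A retained label has error at most $\eta/8$, and it lies in $\cS$ because $|g_a|>\eta/8$. A discarded label of $\cB$ has $|g_a|\le3\eta/8$, and a nonzero label outside $\cB$ has $|g_a|<\eta/2$. The new vector is thus $\eta/2$-accurate, and the final one is $\epsilon$-accurate. The failure probabilities sum to at most $3/100$.

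In the round with $k^*-k=j$, we have $\eta\ge2^{j-1}\epsilon$ and $m=\cO(M^2(j+\log M))$. This round takes time
$$\cO\left(4^{-j}(j+\log M)\frac\Gamma{\epsilon^2}+2^{-j}(j+\log M)^{3/2}\frac M\epsilon\right).$$
Summing over $j\ge1$ and adding the cost of Proposition \ref{prop:block} gives the first bound. For the second, skip line \ref{line:list}, let $\cB$ consist of the given nonzero labels, and take $m=M$.
\end{proof}

To reduce the failure probability to $\delta$, run the algorithm $\cO(\log(1/\delta))$ times at accuracy $\epsilon/2$ and take entrywise medians of the real and imaginary parts. The same device handles state preparation and measurement (SPAM) error.

\begin{corollary}\label{cor:spam}
Suppose that each experiment consists of one preparation, a sequence of queries and ideal unitaries, and one measurement. Let an unknown channel $\mathcal E_{\rm prep}$ follow the preparation and an unknown channel $\mathcal E_{\rm meas}$ precede the measurement, both acting on the system and all ancillas. If
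$$\|\mathcal E_{\rm prep}-\mathcal I\|_\diamond+\|\mathcal E_{\rm meas}-\mathcal I\|_\diamond\le\varepsilon_{\rm SPAM}$$
for a constant $\varepsilon_{\rm SPAM}<1$, then both bounds of Theorem \ref{thm:main} remain achievable efficiently.
\end{corollary}

\begin{proof}
Take the ideal protocol with accuracy $\epsilon/2$ and failure probability $(1-\varepsilon_{\rm SPAM})/4$. Its pulse schedule can be fixed in advance, by spending unused pulses on a dummy state. Deferring all measurements turns it into a single experiment on polynomially many qubits. The SPAM channels change the output distribution by at most $\varepsilon_{\rm SPAM}/2$ in total variation. The experiment is therefore correct with probability at least $\frac12+\frac14(1-\varepsilon_{\rm SPAM})$, and medians over a constant number of repetitions finish the proof.
\end{proof}

\begin{remark}
The corollary recovers all of $\chi$, but it assumes that the SPAM bound covers the ancillas. It does not replace or contradict the ancilla-free results of \cite[Chapter 4]{sinha}. The depolarizing gauge used there commutes with unitaries on the system, but not with unitaries that couple the system to ancillas.
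\end{remark}

\chapter{Optimal Lindbladian Learning}

In this chapter we set aside computational cost and ask how far the evolution time can be reduced.

\begin{problem}
What is the least evolution time in which any protocol learns $\mathfrak L(M,\Gamma)$ to accuracy $\epsilon$?
\end{problem}

\begin{result}[Optimal Evolution Time]
In the parameter range of Theorem \ref{thm:lower}, the answer is $\Gamma/\epsilon^2+\sqrt M/\epsilon$. This holds up to a factor $\cO(\log M)$ if the support is known. If it is unknown, this holds up to a factor $\cO(\log^{3/2}M)$ when $\epsilon\le\Gamma/M$, and up to a factor $\tO(n^2)$ in general.
\end{result}

\section{Lower Bound}

Lower bounds of the form $\Omega(\Lambda/\epsilon^2)$ appear in \cite{arad,chenyu}, so the first term below is expected. For closed systems, Abbas et al.\ \cite{abbas} prove $\Omega(\sqrt M/\epsilon)$ for the harder task of learning in operator norm. We need both terms for entrywise learning within $\mathfrak L(M,\Gamma)$, and one family of instances gives them together. It hides $\Theta(M)$ random signs in the energies of a diagonal Hamiltonian and dephases the eigenbasis. A probe must divide its weight among the eigenstates, while the dephasing limits what each one reveals per unit time.

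\begin{theorem}\label{thm:lower}
Let $2\le M\le2^n$, $0\le\Gamma\le M$ and $\epsilon\le(50\ln(100M))^{-1/2}$. Any protocol that learns every $\cL\in\mathfrak L(M,\Gamma)$ to accuracy $\epsilon$ with probability at least $2/3$ has
$$T=\Omega\left(\frac\Gamma{\epsilon^2}+\frac{\sqrt M}\epsilon\right).$$
This holds even if a set of at most $M$ labels containing $\cS$ is given. For $\Gamma\le1$, it holds even under the promise that all $|\chi_{ab}|\le1$.
\end{theorem}

The proof is in Appendix \ref{app:optimal}.

\section{Learning without a Candidate List}

The term $M/\epsilon$ in Theorem \ref{thm:main} comes from building and testing the list $\cB$. With unlimited computation we can dispense with the list and estimate all $4^n$ coefficients, using the following theorem of Jeronimo, Huang and Liu (see also \cite{grewal}).

\begin{theorem}[Shadow Tomography {\cite[Theorem 1.2]{jeronimo}}]\label{thm:jhl}
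Let $0\preceq E_1,\dots,E_m\preceq I$ be known operators on a finite-dimensional space, with $m\ge2$, and let $\xi,\delta\in(0,1)$. There is a measurement on $\cO(\xi^{-2}\log m\log(m/\delta))$ copies of an unknown state $\sigma$ that estimates every $\Tr(E_i\sigma)$ to accuracy $\xi$ with probability at least $1-\delta$.
\end{theorem}

Applying this to ordinary Choi states would bring back the norm of $\cL$, since they must be taken at times short compared with its inverse. We instead split $g_a$ into contributions from dyadic time scales, in the manner of multilevel Monte Carlo \cite{giles}. Each contribution is read from the dark ports of a three-path interferometer. At short time scales these ports rarely fire, which compensates for the large weight that those scales carry.

\begin{proposition}\label{prop:shadow}
Given an $\eta$-accurate $\hat g$, a protocol with evolution time $\tO\big(n^2(\Gamma/\eta^2+\sqrt M/\eta)\big)$ estimates every $g_a$ to accuracy $\eta/8$ with probability at least $1-\delta$.
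\end{proposition}

We prove this in Appendix \ref{app:optimal}. Use it in place of lines \ref{line:list} and \ref{line:estimate} of Algorithm \ref{alg:full}, with $\cB$ the set of all nonzero labels. The induction and the geometric sum in the proof of Theorem \ref{thm:main} then give the following.

\begin{theorem}\label{thm:shadow}
A protocol, not necessarily efficient, learns every $\cL\in\mathfrak L(M,\Gamma)$ to accuracy $\epsilon$ with probability at least $0.9$, without knowledge of the support, in evolution time
$$T=\tO\left(n^2\left(\frac\Gamma{\epsilon^2}+\frac{\sqrt M}\epsilon\right)\right).$$
\end{theorem}

\chapter{Conclusions and Outlook}

With ancillas and fast control, the $1/\epsilon^2$ cost of learning a sparse Lindbladian is set by its total jump rate. Up to logarithms, the sparsity enters only through a Heisenberg-limited term. For the class studied in \cite{sinha}, this lowers the best known evolution time from $\tO(M/\epsilon^2)$ to $\tO(1/\epsilon^2+M/\epsilon)$.

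One gap remains. When the support is unknown and $\epsilon\gg\Gamma/M$, our efficient algorithm can exceed the lower bound by a factor of up to $\tO(\sqrt M)$. Theorem \ref{thm:shadow} removes this factor only at the price of a factor $n^2$ and an inefficient measurement. We have not obtained a protocol that avoids both losses.

We have also made no attempt to optimize the pulse length or the number of ancillas. It would be useful to know how much of the gain survives with $\cO(n)$ ancillas or a limited control rate, and whether any of it survives in the restricted SPAM models of \cite{sinha,flammia}.

\appendix

\chapter{Support Learning Error and Complexity Analysis}\label{app:support}

This appendix proves Proposition \ref{prop:support}. We work to first order in $\Delta$, which costs $\delta/5$ in failure probability. Four further events below each cost $\delta/5$. The choice of $t$ and $\nu$ gives
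\begin{equation}\label{eq:small}
\Gamma t\le0.01,\qquad \mu t\le0.01,\qquad M\nu=\mu^2t\le0.01\,\eta .
\end{equation}

\section{The Jump Samples}

By Lemma \ref{lem:jump} and a union bound, $\cD$ contains every $b$ with $\gamma_{bb}\ge\nu$, except with probability $Me^{-\ell}=\delta/5$. In that case,
\begin{equation}\label{eq:light}
\sum_{b\notin\cD}\gamma_{bb}\le M\nu=\mu^2t .
\end{equation}
Now condition on $\cD$. Except with probability $\delta/5$, the sample $\cD'$ meets $a+\cD$ for every $a\in\cS\setminus\cD$ with $\sum_{b\in a+\cD}\gamma_{bb}\ge\nu$. We assume both events. Note also that $0\in\cD\subseteq\cZ\subseteq\cS$.

Call $a$ \emph{hidden} if $|g_a|\ge\eta/2$ and $a\notin\cZ+\cD$. The output contains all nonzero labels of $\cZ+\cD$, so only hidden labels remain to be found. Every hidden $a$ satisfies
\begin{equation}\label{eq:hidden}
(a+\cD)\cap\cZ=\emptyset,\qquad \sum_{b\in a+\cD}\gamma_{bb}<\nu .
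\end{equation}

\section{Evolution before the First Jump}

Put $G'=G+i\hat H$, $\cL'=\cL+i[\hat H,\cdot]$, $\Pi_J=JJ^\dag$ and $\Pi_J^\perp=I-\Pi_J$. In one run, let $\rho(s)$ be the unnormalized state that has passed every test up to time $s$, and let $\sigma(s)$ be the unnormalized state that has stopped. Since $\rho=\Pi_J\rho\Pi_J$, Fact \ref{fact:fast} applies to the pair $(\rho,\sigma)$ with the generator
$$\dot\rho=\Pi_J\cL'[\rho]\Pi_J,\qquad \dot\sigma=\sum_j\Pi_J^\perp L_j\rho L_j^\dag\Pi_J^\perp .$$
Let $v(s)=\exp(sJ^\dag G'J)\ket0$, which has norm at most one. The jump term in $\dot\rho$ is completely positive, so Duhamel's formula gives
\begin{equation}\label{eq:dominate}
\rho(s)\succeq Jv(s)v(s)^\dag J^\dag,\qquad
\sigma(t)\succeq\int_0^t\sum_j\Pi_J^\perp L_jJv(s)v(s)^\dag J^\dag L_j^\dag\Pi_J^\perp\,ds .
\end{equation}

Let $\Pi$ project onto the labels outside $\cZ$. Write $v=v_0\ket0+f$ with $f=\Pi v$, and put $w=v_0\ket0+f/\sqrt2$. Then
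\begin{equation}\label{eq:Jv}
Jv=w\otimes\ket0+\ket0\otimes f/\sqrt2 .
\end{equation}
The vector $e=\Pi G'\ket0=\sum_{a\notin\cZ}g_a\ket a$ has norm at most $\mu$, because $\hat g$ vanishes outside $\cZ$. Applying $J^\dag G'$ to (\ref{eq:Jv}) and using $G'_{00}=-\Gamma_0/2$, we find
\begin{equation}\label{eq:ode}
\dot v_0=-\frac{\Gamma_0}2v_0+\frac1{\sqrt2}\sum_{a\notin\cZ}g_af_a,\qquad
\dot f=\frac{v_0}{\sqrt2}\,e+\frac12\Pi G'f-\frac{\Gamma_0}4f .
\end{equation}
It follows that $\frac d{ds}\|f\|^2\le\sqrt2\,\mu\|f\|-\frac12\bra fK\ket f$. Since $f(0)=0$, for $s\le t$ we obtain
\begin{equation}\label{eq:energy}
\|f(s)\|\le\frac{\mu s}{\sqrt2},\qquad \int_0^t\bra fK\ket f\,ds\le\mu^2t^2,\qquad |v_0(s)-1|\le\frac{\Gamma t}2+\frac{\mu^2t^2}4\le0.01 .
\end{equation}

\section{Finding a Hidden Label}

\begin{lemma}\label{lem:hit}
If $a$ is hidden, then one run records a label in $a+\cD$ with probability at least $\eta^2t^2/64$.
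\end{lemma}

\begin{proof}
Let $\Pi_a$ project onto the labels in $a+\cD$, and put
$$q(s)=\sum_j\|\Pi_aL_jw(s)\|^2,\qquad F=\int_0^tq(s)\,ds .$$
By (\ref{eq:dominate}), the run survives and records $a$ with probability at least $|f_a(t)|^2$. For $b\in a+\cD$, the orthonormal vectors $(\ket{b,0}-\ket{0,b})/\sqrt2$ lie in the range of $\Pi_J^\perp$ and in the span of the outcomes that record $b$. By (\ref{eq:Jv}) and $\tau(L_j)=0$, their overlaps with $L_jJv$ are $\bra bL_j\ket w/\sqrt2$. Hence the run stops and records a label of $a+\cD$ with probability at least $F/2$. It suffices to prove
\begin{equation}\label{eq:dichotomy}
|f_a(t)|+\sqrt F\ge\eta t/4,
\end{equation}
since then $|f_a(t)|^2+F/2\ge\frac14(|f_a(t)|+\sqrt F)^2\ge\eta^2t^2/64$.

Integrating the $a$-component of (\ref{eq:ode}) gives
$$f_a(t)=\int_0^te^{-\Gamma_0(t-s)/4}\left[\frac{v_0g_a}{\sqrt2}-\frac i2\bra a(H-\hat H)\ket f-\frac14\bra aK\ket f\right]ds .$$
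The first term contributes a number of modulus at least $0.99^2\eta t/(2\sqrt2)\ge0.34\,\eta t$. By (\ref{eq:bell}) and (\ref{eq:residual}), we have $|\bra a(H-\hat H)\ket f|\le\mu\|f\|$. The second term therefore contributes at most $\mu^2t^2\le0.01\,\eta t$.

For the third term, we split
$$\bra aK\ket f=\sum_j\bra aL_j^\dag(I-\Pi_a)L_j\ket f+\sum_j\bra aL_j^\dag\Pi_aL_j\ket f .$$
By (\ref{eq:bell}) and (\ref{eq:light}), $\sum_j\|(I-\Pi_a)L_j\ket a\|^2=\sum_{b\notin\cD}\gamma_{bb}\le\mu^2t$. By Cauchy--Schwarz and (\ref{eq:energy}), the modulus of the first sum integrates to at most
$$\mu\sqrt t\int_0^t\sqrt{\bra fK\ket f}\,ds\le\mu^2t^2\le0.01\,\eta t .$$
In the second sum, we use $\sum_j\|L_j\ket a\|^2\le\Gamma$ and $f=\sqrt2(w-v_0\ket0)$. By (\ref{eq:hidden}), $\sum_j\|\Pi_aL_j\ket0\|^2<\nu$. The modulus of the second sum is thus at most $\sqrt{2\Gamma}(\sqrt{q(s)}+\sqrt\nu)$, which integrates to at most
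$$\sqrt{2\Gamma t}\,(\sqrt F+\eta t)\le0.15\,(\sqrt F+\eta t).$$
Altogether, $|f_a(t)|\ge0.33\,\eta t-\frac14(0.16\,\eta t+0.15\sqrt F)$, which implies (\ref{eq:dichotomy}).
\end{proof}

If a run records a label in $a+\cD$, then $a\in\cY+\cD$. There are at most $M$ hidden labels, so the $N$ runs find all of them except with probability $Me^{-\ell}=\delta/5$.

\section{Size of the List}

\begin{lemma}
One run records a label outside $\cZ$ with probability at most $4\mu^2t^2$.
\end{lemma}

\begin{proof}
For $b\in\cZ\setminus\{0\}$, the state $\ket{b,0}$ lies in the range of $\Pi_J^\perp$. By (\ref{eq:dominate}), both recorded labels lie in $\cZ$ with probability at least
$$|v_0(t)|^2+\int_0^t\sum_j\sum_{b\in\cZ\setminus\{0\}}|\bra bL_j\ket w|^2\,ds .$$
On the other hand, $\frac d{ds}\|v\|^2=-\bra{Jv}K\ket{Jv}$ and (\ref{eq:Jv}) give
$$1=|v_0(t)|^2+\|f(t)\|^2+\int_0^t\Big(\sum_j\|L_jw\|^2+\frac{\Gamma_0}2\|f\|^2\Big)ds .$$
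With $\Pi'=\Pi+\ket0\bra0$, the probability in question is therefore at most
$$\|f(t)\|^2+\int_0^t\Big(\sum_j\|\Pi'L_jw\|^2+\frac\Gamma2\|f\|^2\Big)ds .$$
We have $\sum_j\|\Pi'L_jw\|^2\le2\sum_{b\notin\cZ}\gamma_{bb}+\bra fK\ket f$. By (\ref{eq:small}), (\ref{eq:light}) and (\ref{eq:energy}), the total is at most $(\frac12+2+1+0.01)\mu^2t^2$.
\end{proof}

The expected number of runs that record a label outside $\cZ$ is at most $4\mu^2t^2N\le257M\ell$. By the Chernoff bound, the actual number is at most $514M\ell$, except with probability $e^{-257M\ell/3}\le\delta/5$. Hence $|\cY|=\cO(M\ell)$ and $|\cB|=\cO(M^2\ell)$.

The evolution time is at most $2\ell/\nu+Nt=\cO(\ell(\Gamma+M\eta)/\eta^2)$. For efficiency, note that $e^{i\Delta\hat H}$ agrees to first order with a product of at most $M$ Pauli rotations. The projector $\Pi_J$ is the product of two commuting projectors: the one onto the symmetric subspace, and a classical condition on the two labels. We test it by computing both conditions coherently, measuring their conjunction, and uncomputing. This proves Proposition \ref{prop:support}. \qed

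\chapter{Coefficient Learning Error and Complexity Analysis}\label{app:coeff}

\section{Dissipator Block}

\begin{proof}[Proof of Proposition \ref{prop:block}]
If $\Gamma\le\epsilon$, we output zero. Otherwise, we draw a jump sample $\cD$ of duration $\Gamma\epsilon^{-2}\ln(5M/\delta)$. Except with probability $\delta/5$, every $a\notin\cD$ has $\gamma_{aa}<\epsilon^2/\Gamma$. Then $|\gamma_{ab}|\le\sqrt{\gamma_{aa}\gamma_{bb}}\le\epsilon$ for all $b$, so we may output zero in the row and column of $a$.

For each remaining quantity, we measure the state (\ref{eq:jumpstate}) to obtain a variable $W$ such that $|W|\le1$, $\Pr[W\ne0]\le\Delta\Gamma$, and $\E W/\Delta$ equals that quantity. For $\Gamma_0$ and the diagonal entries, indicators of Bell measurement outcomes have these properties.

For the off-diagonal entries, number the labels of $\cD\setminus\{0\}$ as $j(a)=1,\dots,d$, and draw independent uniform phases $u_a\in\{\pm1,\pm i\}$. Measure using the orthonormal vectors
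$$\frac1{\sqrt d}\sum_az_a\ket a,\qquad z_a=u_ae^{2\pi ikj(a)/d},\qquad k=1,\dots,d,$$
together with the projector onto their orthogonal complement. Set $W=z_a\bar z_b$ on outcome $k$, and $W=0$ on the complement. For $a\ne b$, the mean of $z_a\bar z_b\bar z_{a'}z_{b'}$ over the phases is $1$ if $(a',b')=(a,b)$ and $0$ otherwise. Hence $\E W=\Delta\gamma_{ab}$, and the same measurement serves all pairs.

Sum $W$ over $t/\Delta$ independent pulses and divide by $t$. The sum has variance at most $t\Gamma$. Since $\epsilon<\Gamma$, Bernstein's inequality shows that the real and imaginary parts each err by more than $\epsilon/2$ with probability at most $2\exp(-t\epsilon^2/(11\Gamma))$. A union bound over at most $M^2$ quantities shows that $t=\cO(\Gamma\epsilon^{-2}\log(M/\delta))$ suffices. Both measurements are efficient, since $d\le M$.
\end{proof}

\section{The Pointer Channel}

Lines \ref{line:probe}--\ref{line:noise} of Algorithm \ref{alg:pointer} are controlled on $x$. One step therefore acts on the pointers as $\ket x\bra y\mapsto\kappa(x,y)\ket x\bra y$, where
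\begin{equation}\label{eq:kernel}
\kappa(x,y)=\Tr\!\big(U_yU_x\,e^{\Delta\cL}[\ket{\psi_x}\bra{\psi_y}]\big)\cdot e^{i\Delta\theta^2(x^T\hat Hx-y^T\hat Hy)}\cdot\langle\varphi_y|\varphi_x\rangle .
\end{equation}
Each factor has modulus at most one and equals $1$ at $\Delta=0$. The reduced state of one pointer depends only on pairs $x,y$ that differ at that pointer.

Fix $a\in\cB$. Let $x_a=1$ and $y_a=-1$, and let $x_b=y_b$ be independent uniform signs for $b\ne a$. Expectations below are over these signs, and sums over $b$ and $b'$ run over $\cB\setminus\{a\}$.

\begin{lemma}\label{lem:kernel}
We have
$$\kappa(x,y)=1+\Delta\big(4i\theta c\im(\bar\omega g_a)+R(x)\big)+\cO(C\Delta^2),\qquad \E|R(x)|\le76\,\theta^2(\Gamma+\mu),$$
where $C=\mathrm{poly}(M,m)$.
\end{lemma}

\begin{proof}
The second-order remainder is bounded as stated because $\cL$, $\hat H$ and $Q$ have polynomially bounded norms. It remains to add the derivatives of the three factors of (\ref{eq:kernel}) at $\Delta=0$. Write $\psi_x=u+v$ and $\psi_y=u-v$, where
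$$u=c\ket0+\omega\theta\sum_bx_b\ket b,\qquad v=\omega\theta\ket a .$$

\emph{The probe.} On the span of the Bell states, $U_x$ acts as $I-\ket{\psi_x}\bra{\psi_x}+\ket\bot\bra{\psi_x}$. The compression of $U_yU_x$ to this span is therefore
$$V=(I-\ket{\psi_y}\bra{\psi_y})(I-\ket{\psi_x}\bra{\psi_x})+\ket{\psi_y}\bra{\psi_x},$$
which satisfies $V\psi_x=\psi_y$ and $V^\dag\psi_y=\psi_x$. The derivative of the first factor is
$$\Tr\big(V\cL[\ket{\psi_x}\bra{\psi_y}]\big)=\bra{\psi_x}G\ket{\psi_x}+\bra{\psi_y}G^\dag\ket{\psi_y}+\bra{\psi_y}K\ket{\psi_x}+R_0,$$
where $R_0=\sum_j\bra{\psi_y}L_j^\dag(V-I)L_j\ket{\psi_x}$. Since $K=-G-G^\dag$, the first three terms add up to
\begin{align*}
2\bra vG\ket{u+v}-2\bra{u-v}G^\dag\ket v&=4i\im\bra vG\ket u-2\bra vK\ket v\\
&=4i\theta c\im(\bar\omega g_a)-i\theta^2\sum_b(4\re H_{ab}+2\im K_{ab})x_b-2\theta^2\Gamma_0 .
\end{align*}

\emph{The corrections.} The derivative of the second factor is $4i\theta^2\sum_b(\re\hat H_{ab})x_b$. That of the third is
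$$\theta^2\big(y^TQx-\tfrac12x^TQx-\tfrac12y^TQy\big)=-2\theta^2Q_{aa}-2i\theta^2\sum_b(\im Q_{ab})x_b .$$
This proves the expansion, with
\begin{equation}\label{eq:R}
R=R_0-2\theta^2(\Gamma_0+Q_{aa})-i\theta^2\sum_b\Big(4\re(H-\hat H)_{ab}+2\im(Q_{ab}-\overline{K_{ab}})\Big)x_b .
\end{equation}
By (\ref{eq:bell}), (\ref{eq:residual}) and Lemma \ref{lem:sdp}, the coefficients in the last sum form a vector of norm at most $4\mu+10\mu$. The signs are independent, so that sum has expected modulus at most $14\mu$. The middle term of (\ref{eq:R}) has modulus at most $4\theta^2(\Gamma+\mu)$.

\emph{The term $R_0$.} Let $L$ be any one of the $L_j$. It is traceless, so its diagonal in the Bell basis vanishes and
$$\bra uL\ket u=c\theta\sum_bx_b(\omega L_{0b}+\bar\omega L_{b0})+\theta^2\sum_{b<b'}x_bx_{b'}(L_{bb'}+L_{b'b}).$$
The monomials in the signs are orthonormal. By (\ref{eq:bell}) and $m\theta^2\le1/4$,
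$$\E|\bra uL\ket u|^2\le(4\theta^2+2m\theta^4)\|L\|_2^2\le5\theta^2\|L\|_2^2 .$$
For $\phi,\phi'\in\{\psi_x,\psi_y\}$, we have $\bra\phi L\ket{\phi'}=\bra uL\ket u\pm\bra vL\ket u\pm\bra\phi L\ket v$. Each of the last two terms has modulus at most $\theta\|L\|_2$. Hence
$$\E\sum_j|\bra\phi L_j\ket{\phi'}|^2\le(\sqrt5+2)^2\theta^2\Gamma\le18\,\theta^2\Gamma .$$
The operator $V-I$ is a combination of the operators $\ket\phi\bra{\phi'}$, with coefficients of total modulus at most $4$. Cauchy--Schwarz now gives $\E|R_0|\le72\,\theta^2\Gamma$. In total, $\E|R|\le\theta^2(76\Gamma+18\mu)$.
\end{proof}

\section{First-Column Complexity}

\begin{proof}[Proof of Proposition \ref{prop:pointer}]
Let $p_a=\im(\bar\omega g_a)$ and $r=t/\Delta$, and identify $x_a$ with the $Z$ eigenvalue of pointer $a$. After $r$ steps,
$$z_a:=\langle X_a\rangle-i\langle Y_a\rangle=\E\,\kappa(x,y)^r .$$
For complex numbers of modulus at most one, $|\alpha^r-\beta^r|\le r|\alpha-\beta|$. We apply this with $\alpha=\kappa(x,y)$ and $\beta=e^{4i\Delta\theta cp_a}$. Since $4\theta t=1/\eta$, Lemma \ref{lem:kernel} gives
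$$|z_a-e^{icp_a/\eta}|\le\frac{19\,\theta(\Gamma+\mu)}\eta+\cO(Ct\Delta)\le0.02$$
for a small enough inverse-polynomial $\Delta$. By Hoeffding's inequality and a union bound, all the estimates $\tilde z_a$, for both values of $\omega$, are within $0.01$ of $z_a$ with probability at least $1-\delta$.

The number $\tilde z_ae^{-ic\hat p_a/\eta}$ is then within $0.03$ of $e^{ic(p_a-\hat p_a)/\eta}$, whose argument lies in $[-1,1]$. Taking principal arguments,
$$|p_a^{(\omega)}-p_a|\le(\eta/c)\arcsin0.03\le0.04\,\eta .$$
We have $p_a=\im g_a$ for $\omega=1$ and $p_a=-\re g_a$ for $\omega=i$. Thus $|\tilde g_a-g_a|\le\eta/8$.

Each run takes time $t=\cO(\sqrt m/\eta+(\Gamma+\mu)/\eta^2)$, which gives the stated evolution time. For efficiency, $U_x$ is a fixed reflection about a known vector with at most $m+2$ nonzero amplitudes, conjugated by the controlled signs $\ket a\mapsto x_a\ket a$. Line \ref{line:phase} is a product of $\cO(m^2)$ two-qubit rotations. The amplitudes of $\ket{\varphi_x}$, of which there are at most $m+1$, can be computed reversibly from $x$, used to prepare the state, and uncomputed.
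\end{proof}

\chapter{Optimal Evolution Time Analysis}\label{app:optimal}

\section{Lower Bound}

The proof combines the adversary method \cite{ambainis} with an idea from noisy metrology, which is to choose the dilation of the channel to suit the bound \cite{dcs}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The instances.} Let $k=\lfloor\log_2M\rfloor$ and $N=2^{k-1}$, so that $M/4<N\le M/2$. For $y\in\{0,1\}^{k-1}$ and $\sigma=\pm1$, let $\Pi_{y\sigma}$ project the first $k-1$ qubits onto $y$ and qubit $k$ onto the $Z$ eigenvalue $\sigma$. Put $\Pi_y=\sum_\sigma\Pi_{y\sigma}$, $\beta=5\epsilon\sqrt N$ and $\nu=\Gamma/2$. For $z\in\{\pm1\}^N$, define
$$H_z=\beta\sum_{y,\sigma}\sigma z_y\Pi_{y\sigma},\qquad \cL_z[\rho]=-i[H_z,\rho]+\nu\Big(\sum_{y,\sigma}\Pi_{y\sigma}\rho\Pi_{y\sigma}-\rho\Big).$$
The support lies among the $2N\le M$ strings of $I$ and $Z$ on the first $k$ qubits. The dissipator block is diagonal, with entries $\nu/(2N)\le1$ on these strings. Hence $\Gamma_0\le\Gamma$ and $g_a=-ih_a$. The Hamiltonian consists of the terms $Z^b\otimes Z$, for $b\in\{0,1\}^{k-1}$, with coefficients
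$$h_b=\frac\beta N\sum_y(-1)^{b\cdot y}z_y .$$
For uniform $z$, Hoeffding's inequality shows that some $|h_b|$ exceeds $1$ with probability at most $2Ne^{-1/(50\epsilon^2)}\le0.01$. So $\cL_z$ satisfies all the promises with probability at least $0.99$. We run the protocol on every $\cL_z$, halting it if it would exceed time $T$.

\emph{Decoding.} From the output, we guess $z_y$ to be the sign of $\tilde z_y=\beta^{-1}\sum_b(-1)^{b\cdot y}\hat h_b$. When the protocol succeeds, Parseval's identity gives $N^{-1}\sum_y(\tilde z_y-z_y)^2\le N\epsilon^2/\beta^2=1/25$. For uniform $z$ and $y$, the guess is therefore correct with probability at least $0.99\cdot\frac23\cdot\frac{24}{25}>0.63$.

\emph{Progress per pulse.} Round all durations down to multiples of $\Delta$, and pad the protocol so that it always makes $\lceil T/\Delta\rceil$ pulses. Purify the operations between pulses, keeping the classical control in the ancillas. These operations become isometries that do not depend on $z$. Replace each pulse by the isometry
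$$W_z=\sqrt{1-\nu\Delta}\;e^{-i\Delta H_z}\otimes\ket\bot+\sqrt{\nu\Delta}\sum_{y,\sigma}e^{i\alpha\sigma z_y}\Pi_{y\sigma}\otimes\ket{y,\sigma}$$
into a fresh environment. For any real $\alpha$, this implements $e^{\Delta\cL_z}$ up to $\cO(\Delta^2)$. The changes thus alter the output distribution by $o(1)$ as $\Delta\to0$.

Let $z'$ be $z$ with the sign at $y$ flipped. The operator $W_{z'}^\dag W_z$ is the identity on the kernel of $\Pi_y$. On the range of $\Pi_{y\sigma}$, it is the scalar
$$1+\Delta\big[\nu(\cos2\alpha-1)+i\sigma z_y(\nu\sin2\alpha-2\beta)\big]+\cO(\Delta^2).$$
Choose $2\alpha=\arcsin(2\beta/\nu)$ if $2\beta\le\nu$, and $\alpha=0$ otherwise. In both cases, the bracket has modulus at most $\zeta=\min\{2\beta,4\beta^2/\nu\}$.

Let $\Psi_z$ be the global pure state. One pulse changes $\langle\Psi_{z'}|\Psi_z\rangle$ by at most
$$\tfrac12\big(\zeta\Delta+\cO(\Delta^2)\big)\big(\|\Pi_y\Psi_z\|^2+\|\Pi_y\Psi_{z'}\|^2\big).$$
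Since $\sum_y\Pi_y=I$, the average of this over $z$ and $y$ is $(\zeta\Delta+\cO(\Delta^2))/N$. The other operations preserve overlaps. At the end, therefore, $\E[1-\re\langle\Psi_{z'}|\Psi_z\rangle]\le\zeta T/N+o(1)$.

By the Helstrom bound and Jensen's inequality, any guess for $z_y$ is correct with probability at most
$$\tfrac12+\tfrac12\,\E\sqrt{1-|\langle\Psi_{z'}|\Psi_z\rangle|^2}\le\tfrac12+\tfrac12\sqrt{2\zeta T/N}+o(1).$$
Letting $\Delta\to0$ and comparing with $0.63$, we conclude that
$$T\ge\frac N{30\zeta}=\frac1{30}\max\left\{\frac{\sqrt N}{10\epsilon},\frac{\Gamma}{200\epsilon^2}\right\}.$$
Since $N>M/4$, this proves the theorem.
\end{proof}

\section{The Three-Path Interferometer}

\begin{proof}[Proof of Proposition \ref{prop:shadow}]
Let $\lambda=\Gamma+\mu$ and $A=-i(H-\hat H)-\frac12K-\frac12\Gamma_0I$. The operators $e^{tA}$ are contractions for $t\ge0$, and
$$\|A\|\le2M^2,\qquad \tau(|A|)\le\|H-\hat H\|_2+\Gamma_0\le\lambda .$$
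For $a\ne0$, we have $\tau(P_aA)=g_a-i\im\hat g_a$. It suffices to estimate these numbers.

\emph{Splitting into time scales.} Put $F_a(t)=\tau(P_ae^{tA})/t$ and $t_j=2^j\eta/(64M^4)$. Let $j^*=\cO(\log(M/\epsilon))$ be the first index with $t_{j^*}\ge32/\eta$. Then $|F_a(t_0)-\tau(P_aA)|\le t_0\|A\|^2/2\le\eta/32$ and $|F_a(t_{j^*})|\le\eta/32$. Moreover,
$$F_a(2t)-F_a(t)=\frac{3y_a(t)}{2t},\qquad\text{where}\quad y_a(t)=\tfrac13\,\tau\big(P_a(I-e^{tA})^2\big).$$
By telescoping, we obtain $\tau(P_aA)$ to accuracy $\eta/8$ if, for each $t=t_j$ with $j<j^*$, we estimate $y_a(t)$ to accuracy $\xi=t\eta/(24j^*)$. Fix such a $t$ and write $V=e^{tA}$.

\emph{Conditional exposure.} We expose a Bell register to the evolution conditionally on a control, using a maximally mixed dummy as in \cite{nakayama}. In each step we take a fresh dummy in the state $I/2^n$. On the \emph{idle} branches of the control, we swap it with the system. We then apply a pulse and $e^{i\Delta\hat H}$, undo the swap, and discard the dummy.

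Let $E_i$ be Kraus operators for the pulse followed by $e^{i\Delta\hat H}$. A block of the density matrix between two active branches undergoes this channel, and a block between two idle branches is unchanged. A block with an active ket and an idle bra is multiplied on the left by $\sum_i\overline{\tau(E_i)}E_i$. The Pauli coefficients of this operator form the zeroth column of the Chi matrix of the channel, so it equals $I+\Delta A$ to first order. Over time $t$, such a block is multiplied by $V$.

\emph{One trial.} Prepare a control qutrit in the uniform superposition $\ket+$ of three paths $\ket{\mathsf0},\ket{\mathsf1},\ket{\mathsf2}$, and a Bell register in $\Phi=\ket0\bra0$. For time $t$, let only path $\mathsf2$ be active. For a further time $t$, let paths $\mathsf1$ and $\mathsf2$ be active. With $\mathcal E=\exp(t(\cL+i[\hat H,\cdot]))$, the final state $\rho$ has blocks
$$\rho_{\mathsf{20}}=\tfrac13V^2\Phi,\qquad \rho_{\mathsf{10}}=\tfrac13V\Phi,\qquad \rho_{\mathsf{21}}=\tfrac13\mathcal E[V\Phi],\qquad \rho_{\mathsf{11}}=\tfrac13\mathcal E[\Phi].$$
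Let $O_a$ act as $(\ket{\mathsf0}-\ket{\mathsf1})(\bra{\mathsf2}-\bra{\mathsf1})$ on the qutrit and as $P_a^T$ on the reference qubits, so that $\|O_a\|=2$. The channel $\mathcal E$ does not change expectations on the reference, and $\bra0X\otimes P_a^T\ket0=\tau(P_aX)$. Hence
$$\Tr(O_a\rho)=\tfrac13\,\tau\big(P_a(V^2-2V+I)\big)=y_a(t).$$

Now test whether the qutrit is still in $\ket+$. Let $p$ be the probability that it is not, and let $\sigma$ be the resulting state. Both $O_a$ and $O_a^\dag$ annihilate $\ket+$, so $y_a(t)=p\Tr(O_a\sigma)$. Since $|1-\tau(e^{sA})|\le s\,\tau(|A|)$,
$$p=\tfrac49\big(1-\re\tau(V)\big)+\tfrac29\big(1-\re\tau(V^2)\big)\le\lambda t .$$

\emph{Estimation.} Run $N$ trials, and let $N'$ be the number of copies of $\sigma$ that they produce. Put $\ell=n(n+\log(j^*/\delta))$. Apply Theorem \ref{thm:jhl} to the Hermitian and anti-Hermitian parts of all the $O_a$, rescaled to lie between $0$ and $I$. Except with probability $\delta/(3j^*)$, this estimates every $\Tr(O_a\sigma)$ with error $\cO(\sqrt{\ell/N'})$. If $N'$ is too small for the theorem to apply, the estimate $0$ already has this error.

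Multiply the estimates by $N'/N$. By Bernstein's inequality for $N'$, except with a further probability $\delta/(3j^*)$, the error in every $y_a(t)$ is at most
$$2\left|\frac{N'}N-p\right|+\cO\left(\frac{\sqrt{\ell N'}}N\right)=\cO\left(\sqrt{\frac{\ell\lambda t}N}+\frac\ell N\right).$$
This is at most $\xi$ for some $N=\cO(\ell(\lambda t/\xi^2+1/\xi))$. Since $\lambda\ge\eta$, the time spent at this scale is $2tN=\cO(\ell\lambda(j^*)^2/\eta^2)$. Summing over the $j^*$ scales gives $\tO(n^2\lambda/\eta^2)$, as claimed.
\end{proof}

\end{document}
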